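# On the Rate–Distortion Limits of Lipschitz Neural Compressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural compressors apply a learned encoder, quantize each latent coordinate separately, and apply a learned decoder. Experiments indicate that they miss Shannon's rate–distortion function even on Gaussian data, but the available explanation covers only a fixed invertible transform in the limit of infinite rate. We prove a converse at fixed rate. Let $K$ be the product of the Lipschitz constants of the encoder and the decoder. Under the uniform-noise channel with which these models are trained, the rate exceeds the rate–distortion function by at least $c/(1+K)$ per coordinate, whatever the data dimension, latent dimension, architecture and entropy model. This holds for every source with finite variance and Fisher information, at every distortion below the inverse Fisher information. Conversely, on i.i.d. sources with a finite fourth moment, $K=O(\varepsilon^{-2}\log(1/\varepsilon))$ suffices to come within $\varepsilon$ of the limit. We also prove a dimension-free gap for deterministic rounding with invertible transforms.

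## 1 Introduction

Finding short discrete descriptions of continuous data is a basic task of unsupervised learning. It underlies learned image codecs and the tokenizers of generative models. A standard design is *nonlinear transform coding*: one network maps the data to a latent vector, each latent coordinate is rounded, and a second network maps the result back (Ballé et al., 2017, 2021; Mentzer et al., 2024). Rounding cuts the latent space into cubes, which are inefficient cells. The design relies on the networks to bend them into better shapes.

How far the networks can do so has remained open. Trained transform codes are optimal on some sources with one degree of freedom (Wagner and Ballé, 2021). On i.i.d. Gaussian vectors, however, Lei et al. (2024) found that they did no better than scalar quantization, for every depth, width and latent dimension tried. They attribute this to the integer lattice on the basis of companding theory (Linder et al., 1999), and note that this theory does not cover the rates at which the models operate.

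Companding theory fixes an invertible transform and lets the quantization step tend to zero, so that the transform becomes affine on each cell. At a fixed rate, a network may vary within a cell, need not be invertible, and may have far more latents than inputs. An unrestricted network can imitate any vector quantizer. A converse must therefore identify a resource that near-optimal transforms cannot do without. We show that the product $K$ of their Lipschitz constants is such a resource.

This paper makes three contributions.

- We prove that transform codes with uniform latent noise have redundancy $\Omega(1/(1+K))$ at fixed rate. To our knowledge, this is the first dimension-free converse for arbitrary Lipschitz transforms.
- We prove a dimension-free converse for deterministic rounding. It is polynomial under a margin condition, and it is $\exp(-O(K^2\log 2K))$ for all invertible transforms.
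- We construct uniform-noise codes with redundancy $\varepsilon$ and $K=O(\varepsilon^{-2}\log(1/\varepsilon))$.

For the uniform-noise objective, Shannon's limit is thus out of reach at bounded $K$, and polynomial growth of $K$ in $1/\varepsilon$ is both necessary and sufficient to approach it. The exponent lies between 1 and 2, and we do not determine it. Appendix A discusses related work.

## 2 From high-resolution redundancy to fixed-rate redundancy

### 2.1 Setup

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm and $\|V\|=(\mathbb E|V|^2)^{1/2}$ for a random vector $V$. Entropy, differential entropy and mutual information are $H$, $h$ and $I$.

The *source* is a random vector $X\in\mathbb R^n$ with $\sigma^2=\|X-\mathbb EX\|^2/n<\infty$. A *code* is a random variable $Y$, jointly distributed with $X$, together with a reconstruction $\hat X$ that is a function of $Y$. Its rate, distortion and *redundancy* are

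$$R=\frac1n I(X;Y),\qquad D=\frac1n\|X-\hat X\|^2,\qquad \rho=R-R_X(D).$$

Here the rate–distortion function $R_X(D)$ is the infimum of the rates of all codes with distortion at most $D$. We consider only codes of finite rate. Unrestricted compressors come within $O(\log(2+nR_X(D))/n)$ of $R_X(D)$ on a single vector (Li and El Gamal, 2018), so a gap that persists as $n$ grows is a defect of the compressor.

### 2.2 Transform codes

A transform code has an encoder $g:\mathbb R^n\to\mathbb R^m$ and a decoder $f:\mathbb R^m\to\mathbb R^n$, and reconstructs $\hat X=f(Y)$. We write

$$a=\mathrm{Lip}(g),\qquad b=\mathrm{Lip}(f),\qquad K=ab.$$

The product $K$ is unchanged when the source or the latent space is rescaled, so we take the quantization step to be 1.

In a **uniform-noise code**, $Y=g(X)+U$, where $U$ is uniform on $[0,1)^m$ and independent of $X$. Then $nR=h(Y)$, and $R+\lambda D$ is the training objective of Ballé et al. (2017) with the best possible entropy model. Dithered rounding realizes exactly this rate and distortion (Ziv, 1985; Zamir and Feder, 1992; Agustsson and Theis, 2020).

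In a **rounding code**, $Y=\mathrm{round}(g(X))$ and $nR=H(Y)$. It is a **compander** if $m=n$, $g$ is a bijection and $f=g^{-1}$.

### 2.3 Two forms of converse

Classical results have the following form (Gish and Pierce, 1968; Linder et al., 1999).

> **High-resolution converse.** Fix a regular source and a smooth compander. As the step tends to zero, the limiting redundancy is at least $\frac12\log(2\pi e/12)$.

A learned transform is chosen after the rate and the dimension, so we need the quantifiers in the opposite order.

> **Fixed-rate converse.** For each $K$, the redundancy has a positive lower bound that holds simultaneously for all $n$, all $m$ and all transforms with $ab\le K$.

## 3 What to assume on the source and on the quantizer

### 3.1 Finite Fisher information

For the converses, we assume that $X$ has a density $p$ with $\sqrt p\in H^1(\mathbb R^n)$. We set

$$J=\frac1n\,\mathbb E|\nabla\log p(X)|^2,\qquad \delta=1-\sqrt{JD},$$

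and require $\delta>0$. The coordinates of $X$ may be dependent.

Some bound on $D$ is needed, since a constant code is optimal at $D=\sigma^2$. For a white Gaussian source $J=1/\sigma^2$, so the condition is exactly $D<\sigma^2$. If $X$ is any square-integrable signal plus independent white Gaussian noise of variance $s^2$, then $J\le1/s^2$ and every $D<s^2$ is covered.

### 3.2 Sharp edges

The shape of the noise matters. Let $X$ and $N$ be independent standard Gaussian vectors and let $s^2=1/D-1$. The linear code $Y=sX+N$, $\hat X=sDY$ has $\rho=0$ and $K=1-D$. A proof for uniform noise must therefore use a property that Gaussian noise lacks. Ours uses the jump of the uniform density at the faces of the cube.

For deterministic rounding, a bound on $K$ alone restricts nothing. Given a finite nearest-neighbor quantizer, let $\mu_j$ be the signed distance to the boundary of cell $j$, positive inside. Then $g_j=\frac12+\epsilon\tanh\mu_j$ rounds almost everywhere to the indicator of that cell, for every small $\epsilon>0$. We exclude this degeneracy by requiring either a margin around the rounding thresholds or an invertible transform.

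## 4 Overview of the main redundancy result

> **Assumptions**
> - The source has finite variance and finite Fisher information $J$ per coordinate.
> - The latents receive independent uniform noise.
> - The Lipschitz constants of the encoder and decoder have product $K$.
> - The distortion satisfies $JD<1$.

> **Uniform-noise redundancy theorem**
>
> For an absolute constant $c>0$, in all dimensions $n$ and $m$,
> $$R\;\ge\;R_X(D)+\frac{c\,(1-\sqrt{JD})^3}{1+K}.$$

The formal statement is Theorem 3. Its proof reveals a slightly noisy copy of the source and asks how much the code adds to that copy. The *local information theorem* (Theorem 1) shows that a near-optimal code adds little, and that so little information cannot produce an accurate reconstruction that is close to a Lipschitz function of $X$. The *averaging theorem* (Theorem 2) shows that, with uniform noise, it can.

## 5 Main theorems

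Rescaling the source leaves $\rho$, $\delta$ and $K$ unchanged, so the proofs of the converses take $D=1$. Then $\sqrt J=1-\delta$.

Fix $t>0$. Let $Z$ be a standard Gaussian vector independent of $(X,Y)$, and put

$$T=X-\sqrt t\,Z .$$

Since $\hat X-T=(\hat X-X)+\sqrt tZ$, we have

$$\mathbb E\langle Z,\hat X-T\rangle=n\sqrt t,\qquad \|\hat X-T\|^2=n(1+t). \tag{1}$$

**Definition.** The *local information* of a random variable $W$, jointly distributed with $(X,Z)$, is $\mathcal I(W)=I(Z;T,W)$.

### 5.1 Local information theorem

**Theorem 1 (Local information theorem).** *Consider any code with $D=1$ and $\delta>0$.*

*(a) $\mathcal I(Y)\le n(\rho+3t)$.*

*(b) Let $\mathcal I(W)\le\kappa$, let $\Psi\in\mathbb R^n$ be a square-integrable function of $(T,W)$, and let $G:\mathbb R^n\to\mathbb R^n$ be $\ell$-Lipschitz. Then*

$$\mathbb E\langle Z,\Psi-T\rangle\le(1-\delta)\sqrt{nt}\,\|\Psi-T\|+\sqrt{2\kappa}\,\|\Psi-G(X)\|+2\ell\sqrt t\,\kappa .$$

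The proof is in Appendix C.

### 5.2 Averaging theorem

For a uniform-noise code, the natural Lipschitz map is $G(x)=\mathbb Ef(g(x)+U)$. A single reconstruction can be as far from $G(X)$ as it is from $X$, so Theorem 1 does not suffice. Averaging $L$ independent reconstructions reduces this distance, but their joint local information may grow with $L$. The next theorem removes that growth by moving the samples slightly.

**Theorem 2 (Averaging theorem).** *Consider a uniform-noise code with $\mathcal I(Y)\le\kappa$, and an integer $L\ge1$. On an enlarged probability space there are pairs $(Y_j,\tilde Y_j)$, $j=1,\dots,L$, such that:*

1. *the vectors $Y_j-g(X)$ are i.i.d. uniform on $[0,1)^m$ and independent of $(X,Z)$;*
2. *$\|Y_j-\tilde Y_j\|\le17La\sqrt{t\kappa}$ for each $j$;*
3. *$\mathcal I(Y_j,\tilde Y_j)\le3\kappa$ for each $j$;*
4. *$\mathcal I(\tilde Y_1,\dots,\tilde Y_L)\le64\kappa$.*

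**Principle of the proof.**

- **Step 1.** Draw a second source vector $X'$ from the posterior given $(T,Y)$. The overlap of two cubes falls linearly with their displacement. This forces $g(X')$ to be close to $g(X)$, with bounds that do not involve $m$.
- **Step 2.** The uniform laws on $[d,d+1)$ and $[0,1)$ differ only near their edges. Moving a little mass there brings the first within divergence $O(d^2+|d|/L)$ of the second.
- **Step 3.** Apply this rearrangement to every coordinate of $L$ fresh samples. Each moved sample is then nearly uniform on the cube at $g(X')$, and adds information $O(\kappa/L)$.

Appendix D gives the full proof.

### 5.3 Uniform-noise redundancy theorem

**Theorem 3 (Uniform-noise redundancy theorem).** *Every uniform-noise code with $\delta=1-\sqrt{JD}>0$ satisfies*

$$\rho\ \ge\ \frac{10^{-7}\,\delta^3}{1+K}.$$

*Proof.* Take $D=1$, let $t$ be the right-hand side, and suppose that $\rho\le t$. Theorem 1(a) gives $\mathcal I(Y)\le\kappa:=4nt$. Apply Theorem 2 with $L=\lceil(46/\delta)^2\rceil$, and set

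$$\Psi=\frac1L\sum_{j=1}^Lf(\tilde Y_j),\qquad G(x)=\mathbb Ef(g(x)+U),\qquad \eta=34LKt .$$

The map $G$ is $K$-Lipschitz. By property 2, $\|f(Y_j)-f(\tilde Y_j)\|\le\eta\sqrt n$.

Given $X$, the $f(Y_j)$ are independent copies of $\hat X$ with mean $G(X)$. Since $G(X)=\mathbb E[\hat X\mid X]$, we have $\|\hat X-G(X)\|\le\|\hat X-X\|=\sqrt n$. Each $f(Y_j)$ also satisfies (1). Hence

$$\|\Psi-G(X)\|\le(L^{-1/2}+\eta)\sqrt n,\qquad \|\Psi-T\|\le(1+t+\eta)\sqrt n .$$

Property 3 and Fact 2 of Appendix B give $\|\mathbb E[Z\mid Y_j,\tilde Y_j]\|\le\sqrt{6\kappa}\le5\sqrt{nt}$. Thus $|\mathbb E\langle Z,f(Y_j)-f(\tilde Y_j)\rangle|\le5\eta n\sqrt t$, and (1) yields

$$\mathbb E\langle Z,\Psi-T\rangle\ge(1-5\eta)\,n\sqrt t .$$

Now apply Theorem 1(b) to $W=(\tilde Y_1,\dots,\tilde Y_L)$, whose local information is at most $256nt$. Dividing by $n\sqrt t$ gives

$$1-5\eta\le(1-\delta)(1+t+\eta)+23(L^{-1/2}+\eta)+512Kt .$$

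We have $23L^{-1/2}\le\delta/2$ and $2116\le L\le2117/\delta^2$. Therefore

$$\frac\delta2\le t+29\eta+512Kt\le1000L(1+K)t\le0.22\,\delta,$$

which is a contradiction. ∎

### 5.4 Relaxation and compander theorems

Discrete compressors are often trained through a smooth relaxation of their quantizer (Agustsson et al., 2017). Theorem 1 limits how accurate such a relaxation can be.

**Theorem 4 (Relaxation theorem).** *Consider any code with $\delta>0$. If some $\ell$-Lipschitz map $G$ satisfies $\|\hat X-G(X)\|\le\frac\delta8\sqrt{nD}$, then $\rho\ge\delta/(16(1+\ell))$.*

*Proof.* Take $D=1$ and suppose that $\rho\le t:=\delta/(16(1+\ell))$. Apply Theorem 1 with $W=Y$, $\Psi=\hat X$ and $\kappa=4nt$. By (1),

$$1\le(1-\delta)(1+t)+\delta/\sqrt8+8\ell t .$$

This gives $\delta\le\delta/\sqrt8+\delta/2$, which is false. ∎

**Corollary 5 (Rounding with a margin).** *Consider a rounding code with $\delta>0$, and let $0<w\le\frac12$. Let $N_w$ be the expected number of coordinates of $g(X)$ within $w$ of $\mathbb Z+\frac12$. If $b^2N_w\le\delta^2nD/16$, then $\rho\ge\delta w/(8(1+K))$.*

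*Proof.* Let $r_w$ agree with rounding outside the windows of radius $w$ around $\mathbb Z+\frac12$, and interpolate linearly across them. Apply it to each coordinate. Then $G=f\circ r_w\circ g$ is $K/(2w)$-Lipschitz and $\|\hat X-G(X)\|^2\le b^2N_w/4$. Theorem 4 gives the claim. ∎

An invertible transform has a margin automatically, because it cannot squeeze too much volume onto the thresholds.

**Theorem 6 (Compander theorem).** *Consider a compander with $\delta>0$, and put $\beta=16K\sigma\sqrt J/\delta^2$. Then*

$$\rho\ \ge\ \frac{\delta}{8(1+K)}\,(3\beta)^{-16\beta^2/\delta^2}.$$

The proof is in Appendix E. For a white Gaussian source $\sigma\sqrt J=1$. At every positive rate, companders with bounded condition number $K$ therefore stay away from Shannon's limit, uniformly in the dimension.

### 5.5 Achievability theorem

For $\lambda>0$, let $\mathcal L^*=\inf_{D'}\{R_X(D')+\lambda D'\}$. Call a code *$\varepsilon$-optimal* if $R+\lambda D\le\mathcal L^*+\varepsilon$. Such a code has $\rho\le\varepsilon$.

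**Theorem 7 (Achievability theorem).** *Let $X$ have i.i.d. coordinates with a finite fourth moment. There is a constant $C$, depending only on their law and on $\lambda$, such that the following hold for $0<\varepsilon\le\frac12$ and $n\ge C\varepsilon^{-1}\log(1/\varepsilon)$.*

*(a) Some uniform-noise code with $K\le C\varepsilon^{-2}\log(1/\varepsilon)$ is $\varepsilon$-optimal. This remains true with a factorized entropy model, that is, with $\sum_ih(Y_i)$ in place of $h(Y)$.*

*(b) For each $0<\alpha\le1$, there are a deterministic $\varepsilon$-optimal code and a map $G$ with $\|\hat X-G(X)\|\le\alpha\sqrt n$ and $\mathrm{Lip}(G)\le C\alpha^{-2}\varepsilon^{-1}\log(1/\varepsilon)$.*

The proof is in Appendix F.

**Corollary 8 (Gaussian sources).** *Let $X$ be standard Gaussian and $\lambda>\frac12$. Let $K^*(\varepsilon)$ be the infimum of $K$ over $\varepsilon$-optimal uniform-noise codes in all dimensions $n$ and $m$. There are $c,C>0$, depending only on $\lambda$, such that for all small $\varepsilon$,*

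$$c\,\varepsilon^{-1}\le K^*(\varepsilon)\le C\,\varepsilon^{-2}\log(1/\varepsilon).$$

*Moreover, the dependence on $\ell$ in Theorem 4 is optimal up to a factor $\log\ell$.*

*Proof.* The function $\frac12\log^+(1/D')+\lambda D'$ has the unique minimizer $1/(2\lambda)<1$. The distortion of $\varepsilon$-optimal codes tends to this value uniformly as $\varepsilon\to0$, so $D$ and $\delta$ stay bounded below. Theorems 3 and 7(a) give the two bounds. Theorem 7(b), with a small fixed $\alpha$, gives the last claim. ∎

## 6 Conclusion and future work

Under the uniform-noise objective, transforms with a bounded Lipschitz product cannot absorb the inefficiency of scalar quantization. Extra depth, extra latents, longer blocks and better entropy models do not change this. Transforms whose Lipschitz product grows polynomially in the inverse gap can absorb it.

The results have limits. They concern squared error and global Lipschitz constants, and the converses require $JD<1$. We have not optimized the constants, which are too small to predict the gaps measured in experiments. Theorem 7 is an existence result with exponentially many latents per block, and does not show that training finds such a code. The exponent in Corollary 8 remains to be determined, as does the question of whether Theorem 6 has a polynomial version.

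## References

- E. Agustsson, F. Mentzer, M. Tschannen, L. Cavigelli, R. Timofte, L. Benini and L. Van Gool. Soft-to-hard vector quantization for end-to-end learning compressible representations. *NeurIPS*, 2017.
- E. Agustsson and L. Theis. Universally quantized neural compression. *NeurIPS*, 2020.
- J. Ballé, V. Laparra and E. P. Simoncelli. End-to-end optimized image compression. *ICLR*, 2017.
- J. Ballé, P. A. Chou, D. Minnen, S. Singh, N. Johnston, E. Agustsson, S. J. Hwang and G. Toderici. Nonlinear transform coding. *IEEE J. Sel. Topics Signal Process.*, 15(2), 2021.
- S. Bhadane, A. B. Wagner and J. Ballé. Do neural networks compress manifolds optimally? arXiv:2205.08518, 2022.
- J. A. Bucklew. Companding and random quantization in several dimensions. *IEEE Trans. Inf. Theory*, 27(2), 1981.
- T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
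- A. Dembo, T. M. Cover and J. A. Thomas. Information theoretic inequalities. *IEEE Trans. Inf. Theory*, 37(6), 1991.
- D. Gamarnik. The overlap gap property: A topological barrier to optimizing over random structures. *PNAS*, 118(41), 2021.
- A. Gersho. Asymptotically optimal block quantization. *IEEE Trans. Inf. Theory*, 25(4), 1979.
- H. Gish and J. N. Pierce. Asymptotically efficient quantizing. *IEEE Trans. Inf. Theory*, 14(5), 1968.
- L. Lastras and T. Berger. All sources are nearly successively refinable. *IEEE Trans. Inf. Theory*, 47(3), 2001.
- E. Lei, H. Hassani and S. Saeedi Bidokhti. Approaching rate-distortion limits in neural compression with lattice transform coding. arXiv:2403.07320, 2024.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 64(11), 2018.
- T. Linder, R. Zamir and K. Zeger. High-resolution source coding for non-difference distortion measures: Multidimensional companding. *IEEE Trans. Inf. Theory*, 45(2), 1999.
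- F. Mentzer, D. Minnen, E. Agustsson and M. Tschannen. Finite scalar quantization: VQ-VAE made simple. *ICLR*, 2024.
- A. Montanari and E. Mossel. Smooth compression, Gallager bound and nonlinear sparse-graph codes. *ISIT*, 2008.
- Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 62(7), 2016.
- A. Shevchenko, K. Kögler, H. Hassani and M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. *ICML*, 2023.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6(3), 1996.
- A. B. Wagner and J. Ballé. Neural networks optimally compress the sawbridge. *Data Compression Conference*, 2021.
- Z. Wen and A. Gohari. Stable source coding. arXiv:2601.16680, 2026.
- A. Zafari, J. Zhang, S. Saeedi Bidokhti and S. Jalali. On the optimality of neural compression for structured stationary sources. arXiv:2612.05961, 2026.
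- R. Zamir and M. Feder. On universal quantization by randomized uniform/lattice quantizers. *IEEE Trans. Inf. Theory*, 38(2), 1992.
- J. Ziv. On universal quantization. *IEEE Trans. Inf. Theory*, 31(3), 1985.

# Appendix

## A Related work

Earlier results fall into three groups.

**High-resolution theory.** Gersho (1979) and Bucklew (1981) showed that multidimensional companders generally cannot reproduce optimal vector quantizers. Linder et al. (1999) computed the limiting redundancy of entropy-coded lattice companders, and theirs is the closest earlier result. These analyses give sharp constants for a fixed transform at vanishing distortion. Theorems 3 and 6 give smaller constants, but hold at fixed distortion and uniformly over the transform.

**Optimality of neural compressors.** Lei et al. (2024) supplied the fixed-rate evidence described in the introduction. Bhadane et al. (2022) found that trained compressors are suboptimal on two sources with circular topology, and traced the failure to transforms that are not steep enough. Our results show that steepness is also needed on Gaussian data, whose support has no such topology. Zafari et al. (2026) report high-rate saturation on sources of deficient information dimension. Shevchenko et al. (2023) proved exact limits for two-layer autoencoders with a linear decoder on Gaussian data. We allow any architecture and any entropy model.

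**Stability constraints.** Montanari and Mossel (2008) and Wen and Gohari (2026) study lossless codes whose codewords change little when the input changes little. Perturbing the input to rule out stable algorithms is also standard in random optimization (Gamarnik, 2021). A bound on $K$ does not make the discrete codeword stable: when $m$ is large, arbitrarily many latents can cross a threshold under a small perturbation. Theorem 2 is what handles this case.

We borrow three techniques. Transport inequalities have been used in information-theoretic converses, for example by Polyanskiy and Wu (2016). The Gaussian refinement of a residual in Appendix C is classical; see Lastras and Berger (2001). The Poisson codebook and its entropy bound in Appendix F are due to Li and El Gamal (2018).

## B Background

We use the following standard results. Here $N$ denotes a standard Gaussian vector.

**Fact 1** (Dembo et al., 1991; Cover and Thomas, 2006). If $\sigma^2$ and $J$ are finite and $N$ is independent of $X$, then $h(X)$ is finite and

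$$h(X+\sqrt tN)\le h(X)+\frac{nJt}2,\qquad R_X(D)\ge\frac12\log\frac1{JD},\qquad \sigma^2J\ge1 .$$

The first bound follows from de Bruijn's identity, since convolution decreases Fisher information. The second combines the Shannon lower bound with Stam's inequality, and shows that finite rate implies $D>0$. The third is the Cramér–Rao bound.

**Fact 2** (Talagrand, 1996). Any law $\nu$ on $\mathbb R^n$ has a coupling with the standard Gaussian law $\gamma$ of mean squared distance at most $2\,\mathrm{KL}(\nu\,\|\,\gamma)$. Apply this conditionally on a random variable $W$. If $Z$ is standard Gaussian, we obtain $N$ independent of $W$ with $\|Z-N\|^2\le2I(Z;W)$. In particular, $\|\mathbb E[Z\mid W]\|^2\le2I(Z;W)$.

**Fact 3** (Gaussian Poincaré inequality). A real-valued Lipschitz function $\varphi$ satisfies $\mathrm{Var}\,\varphi(N)\le\mathrm{Lip}(\varphi)^2$.

**Fact 4** (Gibbs variational inequality). For laws $P,P'$ and a function $\varphi$ that is bounded above, $\mathbb E_P\varphi\le\mathrm{KL}(P\,\|\,P')+\log\mathbb E_{P'}e^\varphi$.

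**Fact 5** (Kirszbraun's theorem). A Lipschitz map from a subset of $\mathbb R^m$ to $\mathbb R^n$ extends to $\mathbb R^m$ with the same constant.

## C Proof of the local information theorem (Theorem 1)

Write $\bar Z=\mathbb E[Z\mid T]$. By Facts 1 and 2,

$$I(Z;T)=h(T)-h(X)\le\frac{nJt}2,\qquad \|\bar Z\|\le(1-\delta)\sqrt{nt}. \tag{2}$$

**Part (a).** Given $T$, the vectors $Z$ and $X$ determine each other. Also, $T$ and $Y$ are independent given $X$. Hence

$$I(Z;Y\mid T)=I(X;Y\mid T)=I(X;Y)-I(T;Y). \tag{3}$$

To bound $I(T;Y)$ from below, we build another code. Draw $Z^*$ from the conditional law of $Z$ given $T$, independently of $Y$ given $T$, and put $X^*=T+\sqrt tZ^*$. Then $X^*$ has the law of $X$, and $I(X^*;Y)\le I(T;Y)$. By (2),

$$\mathbb E\langle Z^*,\hat X-T\rangle=\mathbb E\langle\bar Z,\hat X-X\rangle+\sqrt t\,\|\bar Z\|^2\ge-n\sqrt t .$$

Together with (1), this gives

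$$\|X^*-\hat X\|^2=nt+n(1+t)-2\sqrt t\,\mathbb E\langle Z^*,\hat X-T\rangle\le n(1+4t).$$

Let $s^2=(1+4t)/(4t)$ and $O=X^*-\hat X+sN$, with $N$ independent of everything else. As an estimate of $X^*$, the vector $\hat X+O/s^2$ has distortion at most

$$(1-s^{-2})^2(1+4t)+s^{-2}=1 .$$

The Gaussian maximum-entropy bound gives

$$I(X^*;O\mid Y)\le h(O)-h(sN)\le\frac n2\log(1+4t)\le2nt .$$

So $(Y,O)$ is a code for $X^*$ with distortion at most 1, and $nR_X(1)\le I(T;Y)+2nt$. By (3), $I(Z;Y\mid T)\le n(\rho+2t)$. Adding the first bound in (2) proves (a).

**Part (b).** By Fact 2, choose $N$ independent of $(T,W)$ with $\|Z-N\|^2\le2\kappa$. Then $\mathbb E[G(T+\sqrt tN)\mid T,W]$ is a function $\bar G(T)$ of $T$ alone. Since $\Psi$ is a function of $(T,W)$ and $X=T+\sqrt tZ$,

$$\|\Psi-\mathbb E[\Psi\mid T]\|\le\|\Psi-\bar G(T)\|\le\|\Psi-G(T+\sqrt tN)\|\le\|\Psi-G(X)\|+\ell\sqrt{2t\kappa}.$$

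Now decompose

$$\mathbb E\langle Z,\Psi-T\rangle=\mathbb E\langle\bar Z,\Psi-T\rangle+\mathbb E\big\langle\mathbb E[Z\mid T,W],\ \Psi-\mathbb E[\Psi\mid T]\big\rangle .$$

Apply Cauchy–Schwarz to both terms, using (2) for the first and $\|\mathbb E[Z\mid T,W]\|\le\sqrt{2\kappa}$ for the second. ∎

## D Proof of the averaging theorem (Theorem 2)

### D.1 Step 1: A posterior sample has nearby latents

Let $Q=[0,1)^m$. Since $Y-g(X)$ is uniform on $Q$ and independent of $(Z,T)$,

$$h(Y\mid T)=I(Z;Y\mid T)\le\kappa. \tag{4}$$

Draw $X'$ from the conditional law of $X$ given $(T,Y)$, conditionally independently of $X$. Put

$$\mathcal C=(T,Y,X'),\qquad \Delta=g(X)-g(X').$$

Then $I(Z;\mathcal C)=\mathcal I(Y)\le\kappa$. Exchanging $X$ and $X'$ preserves the law of $(T,Y,X,X')$. In particular, both $g(X)+Q$ and $g(X')+Q$ contain $Y$, so $|\Delta_i|<1$ for all $i$.

For $\theta\in Q$, define $S(\theta)\in\{-1,0,1\}^m$ by $S_i(\theta)=\lceil\Delta_i-\theta_i\rceil$. This is the integer shift that moves $g(X')+\theta$ into $g(X)+Q$.

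**Lemma 9.** *Let $\Theta$ be uniform on $Q$ and independent of $(X,\mathcal C)$, and put $Y^\circ=g(X')+\Theta+S(\Theta)$. Then $Y^\circ-g(X)$ is uniform on $Q$ and independent of $(X,\mathcal C)$. Moreover, $H(S(\Theta)\mid\mathcal C,\Theta)\le\kappa$.*

*Proof.* The vector $Y^\circ-g(X)$ equals $\Theta-\Delta$ modulo 1, which proves the first claim.

Given $\mathcal C$, the map $(\theta,s)\mapsto g(X')+\theta+s$ is a bijection from $Q\times\mathbb Z^m$ to $\mathbb R^m$. The conditional density of $Y^\circ$ at the image of $(\theta,s)$ is $\mathbb P(S(\theta)=s\mid\mathcal C)$. Hence

$$H(S(\Theta)\mid\mathcal C,\Theta)=h(Y^\circ\mid\mathcal C)\le h(Y^\circ\mid T)=h(Y\mid T)\le\kappa. \qquad ∎$$

**Lemma 10.** *We have*

$$\mathbb E\sum_i|\Delta_i|\le\kappa,\qquad \mathbb E\sum_i|\Delta_i|^2\le6a\sqrt t\,\kappa,\qquad \mathbb E\sum_i|\Delta_i|^3\le36a^2t\kappa .$$

*Proof.* Condition on $T$. Let $\mu$ be the law of $g(X)$ and $q$ the density of $Y$. The triple $(g(X),g(X'),Y)$ has law

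$$\mu(d\xi)\,\mu(d\xi')\,\frac{\mathbf 1\{y\in(\xi+Q)\cap(\xi'+Q)\}}{q(y)}\,dy\qquad\text{on }\{q>0\}.$$

The two cubes overlap in volume $v=\prod_i(1-|\Delta_i|)>0$. Integrating over $y$ first gives $\mathbb E[q(Y)/v]\le1$. Using $\log x\le x-1$ twice,

$$\sum_i|\Delta_i|\le-\log v\le-\log q(Y)+\frac{q(Y)}v-1 .$$

Taking expectations, also over $T$, and using (4) proves the first bound.

For the third bound, take $\Theta$ as in Lemma 9 and let $A=\{i:S_i(\Theta)\ne0\}$. Given $(X,\mathcal C)$, each index $i$ belongs to $A$ independently with probability $|\Delta_i|$. Writing a subscript $A$ for restriction to these coordinates, we get

$$\mathbb E\,\#A\le\kappa,\qquad \mathbb E\sum_i|\Delta_i|^3=\|\Delta_A\|^2 .$$

The conditional law of $A$ is symmetric in $X$ and $X'$, so $(T,X,A)$ and $(T,X',A)$ have the same law.

Lemma 9 and the chain rule give $I(Z;T,A)\le I(Z;\mathcal C,\Theta,S(\Theta))\le2\kappa$. By Fact 2, there is $N$ independent of $(T,A)$ with $\|Z-N\|\le2\sqrt\kappa$. Let $\bar g(T)=\mathbb E[g(T+\sqrt tN)\mid T]$. Given $(T,A)$, each coordinate of $g(T+\sqrt tN)$ has variance at most $a^2t$, by Fact 3. Therefore

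$$\|g_A(X)-\bar g_A(T)\|\le a\sqrt t\,\|Z-N\|+\sqrt{a^2t\,\mathbb E\,\#A}\le3a\sqrt{t\kappa}.$$

The same bound holds for $X'$, so $\|\Delta_A\|\le6a\sqrt{t\kappa}$. This proves the third bound. The second follows from the other two by Cauchy–Schwarz. ∎

### D.2 Step 2: Rearranging mass near the edges

We write $\{x\}$ for the fractional part of $x$.

**Lemma 11.** *Let $|d|<1$. For $v\in[0,1)$, put $s(v)=\lceil d-v\rceil$, and let $B$ be the set where $s\ne0$. Let $\theta$ be uniform on $[0,1)$, put $u=\{L\theta\}$, and define*

$$\tilde u=\begin{cases}\{-Lu\}&\text{if }u\in B,\\ \theta&\text{if }u\notin B\text{ and }\theta\in B,\\ u&\text{otherwise.}\end{cases}$$

*Then*

$$\mathbb E\,(u+s(u)-\tilde u)^2\le8L^2|d|^3,\qquad \mathrm{KL}\big(\mathrm{law}(\tilde u)\,\big\|\,\mathrm{Unif}[0,1)\big)\le9\big(d^2+|d|/L\big).$$

*Proof.* The variable $u$ is uniform. We have $B=[0,d)$ if $d\ge0$ and $B=[1+d,1)$ if $d<0$. Up to null sets, the reflection $v\mapsto1-v$ of $\theta$, $u$ and $\tilde u$ exchanges the constructions for $d$ and $-d$ and changes the sign of $s$. We may thus assume that $d\ge0$.

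The difference $u+s(u)-\tilde u$ vanishes in the third case, and the first two cases have total probability at most $2d$. It remains to bound the difference by $2Ld$ in absolute value. If $Ld\ge1$, the trivial bound 2 suffices. If $Ld<1$, the difference almost surely equals $(L+1)u$ with $u<d$ in the first case, and $(L-1)\theta$ with $\theta<d$ in the second. This proves the first inequality.

For the second, let $\varphi$ be bounded and measurable. Since $\mathbb E[\varphi(u);u\in B]=\mathbb E[\varphi(\theta);\theta\in B]$,

$$\mathbb E\varphi(\tilde u)-\mathbb E\varphi(u)=\mathbb E[\varphi(\{-Lu\});\,u\in B]-\mathbb E[\varphi(u);\,\theta\in B,\,u\notin B]-\mathbb E[\varphi(\theta);\,\theta\in B,\,u\in B].$$

So $\tilde u$ has density $1+q_1-q_2-q_3$, where $q_1,q_2,q_3\ge0$ correspond to the three terms.

Under multiplication by $\pm L$ modulo 1, a point has at most $Ld+1$ preimages in $B$. The image of Lebesgue measure on $B$ therefore has density at most $\omega=d+1/L$. It follows that $q_1$ and $q_2$ are at most $\omega$ and have integrals at most $d$. Likewise, $q_3\le1$ and its integral is $\mathbb P(\theta\in B,u\in B)\le\omega d$.

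Each of the three functions thus has squared $L^2$ norm at most $\omega d$. The $\chi^2$ divergence from the uniform law is at most $9\omega d$, and it bounds the KL divergence. ∎

### D.3 Step 3: Construction of the samples

Let $\Theta_1,\dots,\Theta_L$ be i.i.d. uniform on $Q$ and independent of $(X,\mathcal C)$. Put $V_j=\{L\Theta_j\}$ coordinatewise, and define

$$Y_j=g(X')+V_j+S(V_j),\qquad \tilde Y_j=g(X')+\tilde V_j .$$

If $a\sqrt t>1/L$, take $\tilde V_j=V_j$. Otherwise, obtain coordinate $i$ of $\tilde V_j$ from Lemma 11, with $d=\Delta_i$ and $\theta=\Theta_{j,i}$.

**Property 1.** The $V_j$ are i.i.d. uniform and independent of $(X,\mathcal C)$, and $Z$ is a function of $(X,\mathcal C)$. The claim follows from Lemma 9.

**Property 2.** If $a\sqrt t>1/L$, then Lemma 10 gives

$$\|Y_j-\tilde Y_j\|^2=\mathbb E\sum_i|\Delta_i|\le\kappa\le L^2a^2t\kappa .$$

Otherwise, Lemmas 10 and 11 give $\|Y_j-\tilde Y_j\|^2\le288L^2a^2t\kappa$, and $288<17^2$.

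**Property 3.** The triple $(T,Y_j,\tilde Y_j)$ is a function of $(\mathcal C,\Theta_j,S(\Theta_j),S(V_j))$. The vector $\Theta_j$ is independent of $(Z,\mathcal C)$ and determines $V_j$. By the chain rule and Lemma 9,

$$\mathcal I(Y_j,\tilde Y_j)\le I(Z;\mathcal C)+H(S(\Theta_j)\mid\mathcal C,\Theta_j)+H(S(V_j)\mid\mathcal C,V_j)\le3\kappa .$$

**Property 4.** The chain rule gives

$$\mathcal I(\tilde Y_1,\dots,\tilde Y_L)\le\kappa+I(Z;\tilde V_1,\dots,\tilde V_L\mid\mathcal C).$$

The last term is at most the expected KL divergence of the law of $(\tilde V_1,\dots,\tilde V_L)$ given $(Z,\mathcal C)$ from the uniform law on $Q^L$. If $a\sqrt t>1/L$, this divergence is zero. Otherwise, the $Lm$ coordinates are independent given $(Z,\mathcal C)$, so Lemmas 10 and 11 bound it by

$$9L\,\mathbb E\sum_i\big(\Delta_i^2+|\Delta_i|/L\big)\le9L\big(6a\sqrt t+1/L\big)\kappa\le63\kappa . \qquad ∎$$

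## E Proof of the compander theorem (Theorem 6)

Take $D=1$, which leaves $\sigma\sqrt J$ unchanged. By Fact 1, $\sigma\ge1/\sqrt J>1$. Since $f=g^{-1}$, we have $K\ge1$ and so $\beta\ge16$. We may assume that $\rho\le\frac12$, since otherwise the claim holds.

**Step 1: The decoder satisfies $b\le\beta$.** Since $Y=g(\hat X)$,

$$\|Y-g(\mathbb EX)\|\le a\|\hat X-\mathbb EX\|\le2a\sigma\sqrt n .$$

For $s>0$, consider the law on $\mathbb Z$ proportional to $e^{-|y-g_i(\mathbb EX)|/s}$. Its normalizing constant is at most $1+2s$. Bounding each $H(Y_i)$ by the cross-entropy with this law gives $R\le\log(1+2s)+2a\sigma/s$.

Choose $s=4a\sigma/\delta$ and use $R\ge\log(1/\sqrt J)$ from Fact 1. Then

$$1+\frac{8a\sigma}\delta\ge\frac{e^{-\delta/2}}{\sqrt J}\ge\frac{1-\delta/2}{\sqrt J}=1+\frac\delta{2\sqrt J}.$$

Thus $a\ge\delta^2/(16\sigma\sqrt J)$, and $b=K/a\le\beta$.

**Step 2: Few latents lie near a threshold.** The code $X+N$ has distortion 1. By Fact 1,

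$$nR_X(1)\le h(X+N)-h(N)\le h(X)-\frac n2\log2\pi .$$

As $\rho\le\frac12<\frac12\log2\pi$, we obtain $H(Y)\le h(X)$. The change-of-variables formula for bi-Lipschitz maps gives $h(g(X))\ge h(X)-n\log\beta$. The rounding residual $F=g(X)-Y$ therefore satisfies

$$h(F)\ge h(F\mid Y)=h(g(X))-H(Y)\ge-n\log\beta .$$

In other words, the KL divergence of $F$ from the uniform law on $[-\frac12,\frac12]^n$ is at most $n\log\beta$.

Under that uniform law, the coordinates lie within $w$ of $\pm\frac12$ independently with probability $2w$. Apply Fact 4 to $\log(1/w)$ times the number of such coordinates:

$$N_w\log(1/w)\le n\log\beta+n\log(3-2w)\le n\log(3\beta).$$

For $w=(3\beta)^{-16\beta^2/\delta^2}$, this gives $b^2N_w\le\delta^2n/16$. Corollary 5 completes the proof. ∎

## F Proof of the achievability theorem (Theorem 7)

We first treat a block $X\in\mathbb R^k$ with $k\ge2$. The coordinates are i.i.d., so $R_X$ and $\mathcal L^*$ do not depend on the dimension. Constants $C$ depend only on the coordinate law and on $\lambda$, and may change from line to line.

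### F.1 Step 1: A codebook with few near ties

Given codewords $c_j\in\mathbb R^k$ and weights $\tau_j>0$, define the costs

$$e_j(x)=\log\tau_j+\lambda|x-c_j|^2 .$$

Let $\iota(x)$ be the least index of minimal cost, and let $\Gamma(x)\ge0$ be the difference between the two smallest costs.

**Lemma 12.** *For each $0<\eta\le1$, there is a finite codebook with all $|c_j|\le C\sqrt k$ such that*

$$H(\iota(X))+\lambda\|X-c_{\iota(X)}\|^2\le k\mathcal L^*+C\log k,\qquad \mathbb E\big[k+|X|^2;\ \Gamma(X)<\eta\big]\le Ck\eta .$$

*Proof.* *A bounded reproduction law.* Choose a scalar reconstruction $V_1$ with $I(X_1;V_1)+\lambda\mathbb E(X_1-V_1)^2\le\mathcal L^*+1/k$. Replacing $V_1$ by $\mathbb E[X_1\mid V_1]$ increases neither term. We may therefore assume that its second and fourth moments are at most those of $X_1$.

Apply this channel independently to all coordinates to obtain $V$. By Chebyshev's inequality, the event $E=\{|V|^2>k(1+\mathbb EX_1^2)\}$ has probability at most $C/k$. Hence

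$$\mathbb E[|X|^2;E]\le\mathbb E|X|^2\,\mathbb P(E)+\sqrt{\mathrm{Var}(|X|^2)\,\mathbb P(E)}\le C .$$

The vector $V'=V\mathbf 1_{E^c}$ thus satisfies $|V'|\le C\sqrt k$ and $I(X;V')+\lambda\|X-V'\|^2\le k\mathcal L^*+C$. Let $\nu$ be its law, and put $z(x)=\int e^{-\lambda|x-c|^2}\nu(dc)$. Fact 4, applied to the conditional law of $V'$ given $X$, yields

$$\mathbb E[-\log z(X)]\le k\mathcal L^*+C .$$

*A random codebook.* Draw the $c_j$ i.i.d. from $\nu$, and let $\tau_1<\tau_2<\cdots$ be the points of an independent unit-rate Poisson process. Both are independent of $X$. For fixed $x$, the mapping theorem shows that the numbers $\exp(e_j(x))$ form a Poisson process of rate $z(x)$ on $(0,\infty)$.

Its first point has mean $1/z(x)$, so $\mathbb E\min_je_j(x)\le-\log z(x)$. The ratio of its first two points is uniform on $(0,1)$, so $\mathbb P(\Gamma(x)<\eta)\le\eta$. Also, $\mathbb P(\tau_j\le j/s)\le(j/s)^j/j!\le(e/s)^j$, and a union bound gives $\mathbb E\sup_j\log(j/\tau_j)\le C$. Averaging over both $X$ and the codebook, we obtain

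$$\mathbb E\big[\log\iota+\lambda|X-c_\iota|^2\big]\le k\mathcal L^*+C,\qquad \mathbb E\big[k+|X|^2;\ \Gamma<\eta\big]\le Ck\eta. \tag{5}$$

Keeping only the first $m$ codewords never increases $\iota$. It leaves $\iota(X)$ and $\Gamma(X)$ unchanged for all large $m$, almost surely. By dominated convergence, (5) holds for some finite $m\ge2$, after enlarging $C$.

*Fixing the codebook.* Every positive integer random variable satisfies

$$H(\iota)\le\mathbb E\log\iota+\log(1+\mathbb E\log\iota)+1 .$$

This follows by comparison with the law proportional to $j^{-1-1/\mathbb E\log\iota}$, and is trivial if $\mathbb E\log\iota=0$. Apply it to each codebook. By (5) and Jensen's inequality, the quantity $H(\iota)+\lambda\|X-c_\iota\|^2-k\mathcal L^*$ has mean at most $C\log k$ over codebooks.

That quantity is nonnegative for every codebook, by the definition of $\mathcal L^*$. By Markov's inequality, some codebook makes both it and the second quantity in (5) at most three times their means. ∎

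### F.2 Step 2: The transforms

Fix the codebook of Lemma 12. Let $\mathrm{clip}$ be the projection of $\mathbb R$ onto $[0,1]$, and set

$$g_j(x)=2\,\mathrm{clip}\Big(\frac{\min_{l\ne j}e_l(x)-e_j(x)}\eta\Big).$$

Each difference $e_l-e_j$ is affine, with gradient of norm at most $C\sqrt k$. Only coordinate $\iota(x)$ of $g(x)$ can be nonzero, so $g(x)-g(x')$ has at most two nonzero coordinates. Hence $\mathrm{Lip}(g)\le C\sqrt k/\eta$.

The vector $Y=g(X)+U$ has at most one coordinate above 1. On the set of such vectors, define

$$f(y)=\sum_j\mathrm{clip}(y_j-1)\,c_j .$$

A difference $f(y)-f(y')$ involves at most two terms, so $f$ is $C\sqrt k$-Lipschitz on this set. Extend it to $\mathbb R^m$ by Fact 5. Then $K\le Ck/\eta$.

The reconstruction lies on the segment from $0$ to $c_\iota$, and equals $c_\iota$ when $\Gamma\ge\eta$. By convexity,

$$\|X-\hat X\|^2\le\|X-c_\iota\|^2+\mathbb E[|X|^2;\Gamma<\eta]\le\|X-c_\iota\|^2+Ck\eta .$$

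Let $p_j=\mathbb P(\iota=j)$. The coordinate $Y_j$ lies in $[0,1)$ if $\iota\ne j$, and in $[0,3)$ otherwise. Therefore

$$h(Y_j)\le H(\mathbf 1\{\iota=j\})+p_j\log3\le p_j\log(1/p_j)+p_j(1+\log3).$$

Summing gives $h(Y)\le\sum_jh(Y_j)\le H(\iota)+1+\log3$. With either entropy, the block code satisfies

$$R+\lambda D\le\mathcal L^*+C\Big(\frac{\log k}k+\eta\Big). \tag{6}$$

### F.3 Step 3: Concatenating blocks

Split the $n\ge k$ coordinates into blocks with sizes in $[k,2k)$, and code the blocks separately with the same $\eta$. Entropies and squared errors add over blocks. The Lipschitz constant of a blockwise map is the maximum over blocks. So (6) and $K\le Ck/\eta$ hold in dimension $n$.

For part (a), take $k$ to be a large multiple of $\varepsilon^{-1}\log(1/\varepsilon)$ and $\eta$ a small multiple of $\varepsilon$.

For part (b), keep this $k$. On each block, use the deterministic code $Y=\iota(X)$, $\hat X=c_\iota$, and the map $G=\frac12\sum_jg_jc_j$. The code is $\varepsilon$-optimal by Lemma 12. The two-term argument above gives $\mathrm{Lip}(G)\le Ck/\eta$.

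On a block, $G(X)=c_\iota$ when $\Gamma\ge\eta$, and $|G(X)-c_\iota|^2\le Ck$ always. Summing the second bound of Lemma 12 over blocks gives $\|\hat X-G(X)\|^2\le Cn\eta$. Taking $\eta$ to be a small multiple of $\alpha^2$ completes the proof. ∎
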